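# Learning to Optimize in Compact Concave Problems

Claude

*Autonomous unpublished manuscript*

## Outline

- Introduction
- Literature on learning marginal values
- Shadow-price learning
- Learning to optimize in a concave set-up
- Speed of learning
- Estimated transitions and the LQ set-up
- Examples: a Crusoe economy and a Ramsey model
- Conclusions

## Introduction

- A shadow-price (SP) learner never solves her dynamic program. She forecasts the marginal value of tomorrow's state, acts on that forecast, and infers the marginal value of today's state.

- Evans and McGough (2013, Theorem 2) show that such an agent becomes optimal almost surely if the problem is linear-quadratic (LQ) and a projection facility confines her estimates. Their argument rests on local stability. For the Ramsey model they give a simulation, in which limiting beliefs are correct only to first order.

- We remove the LQ restriction and the projection facility. Consider any discounted concave problem with a compact state space, bounded values, and expected values that are continuous in the exogenous state. From **arbitrary initial beliefs**, along a single history, the agent's loss per decision converges to zero almost surely (Theorem 2). Kinks, binding constraints and any number of states are allowed. The agent does not know the law of the shocks and never experiments.

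- If the technology is known and the expected value function is smooth and strongly concave, the expected number of decisions **in her whole life** that miss the optimum by more than $\varepsilon$ is $O(\varepsilon^{-(D+2)})$, where $D$ is the dimension of the state. No rule using the same observations has a better worst-case order (Theorems 3 and 4).

- Convergence also holds with an unknown stable linear transition, given bounded shocks and controls, controllability, and small trembles. This covers LQ problems with a stable optimal rule, when controls are kept in a band around a rule close to it.

- We keep the behavioral equations of Evans and McGough but change their estimator. A linear regression cannot represent a nonlinear shadow price, so our agent uses local averages.

## Literature on learning marginal values

- Evans and McGough ("Learning to Optimize," CDMA workshop, 2013; working paper, 2018). This is the closest work and the source of SP-learning. Chen and White (JET, 1998) study nonparametric learning of expectations. Howitt and Özak (JEDC, 2014) simulate a consumer who adapts to marginal utilities.

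- Nascimento and Powell (Math. Oper. Res., 2009; IEEE TAC, 2013). They learn slopes at post-decision states and prove convergence for a scalar resource, piecewise linear values and a repeated finite horizon. The idea that concavity can replace exploration comes from this line of work.

- Werbos's dual heuristic programming, and Yang and Boyd (arXiv:2307.07086), fit value gradients within a parametric class.

- Pereira and Pinto (Math. Prog., 1991) pass supporting hyperplanes through the Bellman equation. Zakeri, Philpott and Ryan (SIAM J. Optim., 2000) use inexact hyperplanes. Lemma 1 below is a calculation of this kind, although our agent stores no value levels.

- We borrow three devices from episodic reinforcement learning, where they accompany optimistic exploration:
  - splitting frequently visited cells (Sinclair, Banerjee and Yu, arXiv:1910.08151);
  - limiting the total reuse of each observation (Jin, Allen-Zhu, Bubeck and Jordan, NeurIPS, 2018);
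  - counting mistakes at all tolerances (Dann, Lattimore and Brunskill, arXiv:1703.07710).

- Satpathy (arXiv:2612.17088) shows that Q-learning with a fixed coarse partition can cycle or settle on suboptimal choices.

We know of no earlier almost sure convergence theorem for learning shadow prices alone, along one history, in multidimensional concave problems of this generality.

## Shadow-price learning

### The problem

Given $k_0\in K_0$ and $0<\beta<1$, the agent faces

$$\max\ E_0\sum_{t\ge0}\beta^t r(k_t,k_{t+1},s_t),\qquad k_{t+1}\in K_0,$$

where $K_0\subset\mathbb R^n$ is compact and convex. Infeasible choices have $r=-\infty$.

The shock $s_t$ lies in a Borel space $S$. It determines an exogenous state $z_t=z(s_t)$ in a compact set $Z\subset\mathbb R^d$. Given the history $\mathcal F_t$ at the end of date $t$, the shock $s_{t+1}$ has law $\Pi(\cdot\mid z_t)$, unknown to the agent. For i.i.d. shocks take $d=0$. Put

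$$D=n+d,\qquad Y=K_0\times Z,\qquad y_t=(k_{t+1},z_t).$$

For marginal values to exist on the boundary of $K_0$, the return must be defined slightly outside it. For some $\delta>0$, let $K$ and $K^+$ be the closed $\delta$- and $2\delta$-neighborhoods of $K_0$. We take $r$ to be Borel on $K^+\times K_0\times S$ and assume:

**A1.** For each $s$, $r(\cdot,\cdot,s)$ is concave and upper semicontinuous.

**A2.** There is $\bar r$ with $|\max_{k'\in K_0}r(k,k',s)|\le\bar r$ on $K^+\times S$.

### Decisions

Write $p_t=\hat E_t\lambda^*_{t+1}$ for the agent's forecast. She considers the two-period problem

$$J_t(k)=\max_{k'\in K_0}\{r(k,k',s_t)+\beta p_t\cdot k'\}.$$

Her choice $k_{t+1}$ attains $J_t(k_t)$. Her perceived shadow price $\lambda_t^*$ is a supergradient of $J_t$ at $k_t$. One exists because $J_t$ is finite and concave on $K^+$.

At a smooth interior solution these conditions read $r_{k'}+\beta p_t=0$ and $\lambda_t^*=r_k$. They are the Evans–McGough equations with tomorrow's state as the control, and can also be read as Euler-equation learning.

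### Beliefs

Fix an integer $m$ so large that

$$\beta\chi<1,\qquad\text{where }\chi=(1+2/m)(1+2^{D+2}/m),$$

and put $b_j=m4^j$. Tile $\mathbb R^D$ by a grid of closed cubes. These have level 0 and are initially *active*. Each active cube $c$ holds a forecast $p(c)\in\mathbb R^n$, initially arbitrary.

At date $t$ the forecast is

$$p_t=\sum_c w_t(c)p(c),$$

where $w_t$ is a probability vector on the active cubes containing $y_t$. Only one cube is involved unless $y_t$ lies on a boundary.

Thus $k_{t+1}$ and $p_t$ are determined simultaneously. The maximizers given a forecast, and the admissible forecasts given a choice, are correspondences with closed graphs and nonempty convex values in fixed compact sets. Kakutani's theorem gives a solution. Our results hold for every adapted selection.

At the end of date $t$, each still active cube $c$ with $w_{t-1}(c)>0$ is updated. Let $j$ be its level.

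1. The observation $\lambda_t^*$ joins the open *batch* of $c$, with weight $w_{t-1}(c)$.
2. If the batch now has weight at least $b_j$, it closes. Its weighted mean becomes $p(c)$, and a new batch opens.
3. When its $m$th batch closes, $c$ is replaced by its $2^D$ half-size subcubes, of level $j+1$. Each starts with an empty batch and holds the average of the $m$ batch means of $c$.

### Imperfect decisions

To accommodate trembles and an estimated technology, we allow errors $\eta_t\ge0$. We require only that cubes with $w_t(c)>0$ lie within distance $\eta_t$ of $y_t$, and that for all $(k,k')\in K\times K_0$,

$$r(k,k',s_t)+\beta p_t\cdot k'\le r(k_t,k_{t+1},s_t)+\beta p_t\cdot k_{t+1}+\lambda_t^*\cdot(k-k_t)+\eta_t(1+|p_t|).\tag{1}$$

The *exact* rule described above has $\eta_t=0$.

## Learning to optimize in a concave set-up

The benchmark follows from the usual contraction argument (Stokey, Lucas and Prescott, 1989, Chapter 9; for measurability, Brown and Purves, Ann. Statist., 1973).

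**Theorem 1 (standard).** *Under A1–A2, the equations*

$$V(k,s)=\max_{k'\in K_0}\{r(k,k',s)+\beta W(k',z(s))\},\qquad W(k,z)=\int V(k,s)\,\Pi(ds\mid z)$$

*have a unique bounded Borel solution for $k\in K^+$. Both functions are concave in $k$ and bounded in absolute value by $\bar r/(1-\beta)$. A rule attaining the maximum is optimal.*

Consequently $V$ and $W$ are Lipschitz in $k\in K$, with constant $L=2\bar r/((1-\beta)\delta)$. We add:

**A3.** $W(k,\cdot)$ is continuous for each $k\in K$.

This is automatic if shocks are i.i.d., or if $\Pi(\cdot\mid z)$ is continuous in total variation. It makes $W$ uniformly continuous on $K\times Z$. Let $\omega$ be its modulus of continuity.

The *loss* from the date-$t$ decision is

$$\ell_t=V(k_t,s_t)-r(k_t,k_{t+1},s_t)-\beta W(y_t)\ge0.$$

The *gap* of a forecast $p$ at $y=(k,z)\in Y$ is

$$g(y,p)=\max_{\tilde k\in K}\{W(\tilde k,z)-W(k,z)-p\cdot(\tilde k-k)\}.$$

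It is nonnegative, continuous, and convex in $p$. It vanishes exactly when $p$ is a supergradient of $W(\cdot,z)$ at $k$, that is, a correct forecast. Put $g_t=g(y_t,p_t)$.

**Theorem 2.** *Assume A1–A3 and $\eta_t\to0$ almost surely. For arbitrary initial beliefs, the following hold almost surely.*

1. *$g_t\to0$ and $\ell_t\to0$.*
2. *If each $W(\cdot,z)$ is strictly concave on $K_0$, then $k_{t+1}-\pi(k_t,s_t)\to0$, where $\pi$ is the optimal rule.*
3. *If each $W(\cdot,z)$ is differentiable at all points of $K_0$, then $p_t-W_k(y_t)\to0$.*
4. *The supremum of $g(y,p)$, over forecasts $p$ ever held by a level-$j$ cube $c$ and over $y\in c\cap Y$, tends to zero as $j\to\infty$.*

The argument has three parts. Solving the two-period problem shrinks a gap by the factor $\beta$, however large that gap is. Averaging preserves this bound up to a small error. Finally, each observation has total influence at most $\chi$ on later forecasts, and $\beta\chi<1$.

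Fix $\beta<\beta_1<\theta<1$ such that $\rho=\beta_1/\theta$ satisfies $\rho\chi<1$.

### One decision

**Lemma 1.** *We have $|p_t|\le L+g_t/\delta$, and for all $k\in K$,*

$$V(k,s_t)-V(k_t,s_t)-\lambda_t^*\cdot(k-k_t)+\ell_t\le\beta g_t+\eta_t(1+|p_t|).\tag{2}$$

*Proof.* If $p_t\ne0$, take $\tilde k=k_{t+1}-\delta p_t/|p_t|$ in the definition of $g_t$. This gives the first claim.

For every $k'\in K_0$,

$$W(k',z_t)\le W(y_t)+p_t\cdot(k'-k_{t+1})+g_t.$$

Combining this with (1) gives

$$r(k,k',s_t)+\beta W(k',z_t)\le r(k_t,k_{t+1},s_t)+\beta W(y_t)+\lambda_t^*\cdot(k-k_t)+\beta g_t+\eta_t(1+|p_t|).$$

Maximize over $k'$ and use the definition of $\ell_t$. ∎

### One batch

Index a potential batch $I$ by its cube $c$, of level $j$, and its number in $\{1,\dots,m\}$. A batch that never opens is empty. Write $i\in I$ if $\lambda^*_{i+1}$ is filed in $I$. This event is $\mathcal F_i$-measurable, and $\sum_{i\in I}w_i(c)\le b_j+1$.

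A closed batch has mean $p_I=\sum_{i\in I}\bar w_i\lambda^*_{i+1}$. Its normalized weights sum to one and satisfy $\bar w_i\le w_i(c)/b_j$.

Let $\tilde V(k,s)=V(\mathrm{proj}_Kk,s)$, which is $L$-Lipschitz in $k\in\mathbb R^n$. Let $\xi_{i+1}(v)$ be

$$\tilde V(k_{i+1}+v,s_{i+1})-\tilde V(k_{i+1},s_{i+1})$$

minus its expectation given $\mathcal F_i$. For a fixed $\nu>0$ define the sampling errors

$$M_I(v)=\frac1{b_j}\sum_{i\in I}w_i(c)\xi_{i+1}(v),$$

$$X_I=\sup_{|v|\le\operatorname{diam}K}|M_I(v)|,\qquad X_I'=\sup_v\{|M_I(v)|-\nu|v|^2\}.$$

The quantity $X_I'$ is needed only for rates, under the following assumption. We then take $\nu=\mu(1-\theta)/4$.

**A4.** For some $\mu>0$, each $W(\cdot,z)+\frac\mu2|\cdot|^2$ is concave on $K$. The gradient $W_k$ exists and is $\Lambda$-Lipschitz on $K\times Z$.

**Lemma 2.** *Let $I$ be closed and let $y\in Y$. Suppose that for all $i\in I$,*

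$$|y-y_i|\le\Delta\le\delta(1-\theta),\qquad \eta_{i+1}\le\bar\eta\le(\beta_1-\beta)\delta.$$

*Then*

$$g(y,p_I)\le\rho\sum_{i\in I}\bar w_ig_{i+1}+\mathcal E_I,\tag{3}$$

*where $\theta\mathcal E_I=2\omega(\Delta)+X_I+(1+L)\bar\eta$. If A4 holds and $\bar\eta=0$, we may instead take $\theta\mathcal E_I=\Lambda^2\Delta^2/(4\nu)+X_I'$.*

*Proof.* Write $y=(k,z)$ and $\phi(v)=W(k+v,z)-W(k,z)-p_I\cdot v$. Choose $h$ with $k+h\in K$ and $\phi(h)=g(y,p_I)$, and put $v=\theta h$.

The point $k_{i+1}+v$ lies in $K$. Indeed,

$$k_{i+1}+v=\theta(k+h)+(1-\theta)\Big(k_{i+1}+\frac{\theta}{1-\theta}(k_{i+1}-k)\Big),$$

and the last point in parentheses is within $\delta$ of $K_0$.

Apply (2) at date $i+1$ to $k_{i+1}+v$. By the bound on $|p_{i+1}|$, its right side is at most $\beta_1g_{i+1}+(1+L)\bar\eta$. Averaging over the batch gives

$$\sum_{i\in I}\bar w_i[W(k_{i+1}+v,z_i)-W(y_i)]-p_I\cdot v\le\beta_1\sum_{i\in I}\bar w_ig_{i+1}+(1+L)\bar\eta+|M_I(v)|.$$

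The left side is at least $\phi(v)-2\omega(\Delta)$. Concavity gives $\phi(v)\ge\theta\phi(h)$. This proves the first bound.

Under A4 the left side is at least $\phi(v)-\Lambda\Delta|v|$, and

$$\phi(v)\ge\theta\phi(h)+\tfrac\mu2\theta(1-\theta)|h|^2\ge\theta\phi(h)+2\nu|v|^2.$$

Now use $\Lambda\Delta|v|-\nu|v|^2\le\Lambda^2\Delta^2/(4\nu)$ and $|M_I(v)|-\nu|v|^2\le X_I'$. ∎

**Lemma 3.** *For each $q\ge1$ there is $C_q$ such that every level-$j$ batch satisfies*

$$\|X_I\|_{L^q}\le C_q2^{-j},\qquad \|X'_I\|_{L^q}\le C_q4^{-j}.$$

*Proof.* We use the following consequence of Dudley's inequality (Vershynin, *High-Dimensional Probability*, 2018, Theorem 8.1.6). Suppose a continuous process $M$ on $\mathbb R^n$ has $M(0)=0$ and

$$E\exp\{\tau(M(v)-M(v'))\}\le\exp\{\tau^2\sigma^2|v-v'|^2/2\}\quad\text{for all }\tau,v,v'.$$

Then $\|\sup_{|v|\le R}|M(v)|\|_{L^q}\le C(n,q)\sigma R$.

The weights in $M_I$ are predictable, and their squares sum to at most $b_j+1$. Also $|\xi_{i+1}(v)-\xi_{i+1}(v')|\le2L|v-v'|$. The conditional Hoeffding lemma therefore gives the hypothesis with $\sigma^2=4L^2(b_j+1)/b_j^2\le8L^24^{-j}$. The bound on $X_I$ follows.

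For $l\ge0$ let $U_l=\sup_{|v|\le2^{l-j}}|M_I(v)|$, so that $\|U_l\|_{L^{3q}}\le C2^l4^{-j}$. Then

$$X_I'\le U_0+\sum_{l\ge1}(U_l-\nu4^{l-1-j})_+.$$

Since $(x-a)_+\le x^3/a^2$ for $x\ge0$ and $a>0$, the $l$th term has $L^q$ norm at most $C2^{-l}4^{-j}$. Sum over $l$. ∎

From now on we consider only batches whose cubes lie within distance 1 of $Y$. There are at most $C2^{jD}$ of these at level $j$.

Take $q=D+3$ and $\gamma\in\{1,2\}$. If nonnegative variables $\mathcal E_I$ satisfy $\|\mathcal E_I\|_{L^q}\le C2^{-\gamma j}$, then for $0<\varepsilon\le1$,

$$E\sum_Ib_j(\mathcal E_I-\varepsilon)_+\le C\sum_j2^{j(D+2)}\min\{2^{-\gamma j},\,2^{-\gamma jq}\varepsilon^{1-q}\}\le C'\varepsilon^{1-(D+2)/\gamma}.\tag{4}$$

The last step splits the series into two geometric sums at $2^{-\gamma j}=\varepsilon$. Applied to $X_I$, (4) shows that almost surely, for every $\Delta>0$, only finitely many batches have $X_I>\Delta$.

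### Reuse of observations

Treat each initial forecast as the mean of a *dummy* level-0 batch with no observations. The updating rule then expresses $p_t$ as a convex combination

$$p_t=\sum_I\alpha_t(I)p_I$$

of means of batches closed before date $t$. If $\alpha_t(I)>0$, the cube of $I$ is within distance $\eta_t$ of $y_t$.

**Lemma 4.** *A level-$j$ batch has $\sum_t\alpha_t(I)\le\chi b_j$. Hence, for any nonnegative sequence $(\psi_t)$,*

$$\sum_{t\le T}\sum_I\alpha_t(I)\sum_{i\in I}\bar w_i\psi_{i+1}\le\chi\sum_{t\le T}\psi_t.\tag{5}$$

*Proof.* Consider the dates during which a level-$j$ cube holds one forecast. Its weights at all those dates, except the last, are filed in a single batch. So the forecast is used with total weight at most $b_j+2$.

A batch mean serves as at most one such forecast. It also enters the first forecast of each of $2^D$ subcubes, with coefficient $1/m$. Since $b_j\ge m$,

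$$\sum_t\alpha_t(I)\le b_j+2+\frac{2^D(4b_j+2)}m\le\chi b_j.$$

Each observation enters at most one batch per cube. The coefficient of $\psi_{i+1}$ on the left of (5) is therefore at most $\chi\sum_cw_i(c)=\chi$. It is zero if $i+1>T$. ∎

### Proof of Theorem 2

Fix a history on which $\eta_t\to0$ and the conclusion following (4) holds. Given $\varepsilon>0$, choose

$$0<\Delta\le\min\{1,\delta(1-\theta),(\beta_1-\beta)\delta\}\quad\text{with}\quad 2\omega(\Delta)+(2+L)\Delta\le\theta(1-\rho)\varepsilon.$$

Choose $t_0$ so that $\eta_t\le\Delta/3$ for $t\ge t_0$.

Call a batch *exceptional* if it is a dummy, its cube has diameter above $\Delta/3$, it contains a date $i<t_0$, or $X_I>\Delta$. There are finitely many exceptional batches within distance 1 of $Y$.

Suppose $t\ge t_0$, $\alpha_t(I)>0$, and $I$ is not exceptional. Then $|y_t-y_i|\le\Delta$ for all $i\in I$, and (3) holds with $\mathcal E_I\le(1-\rho)\varepsilon$. Putting $\psi_t=(g_t-\varepsilon)_+$, we obtain

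$$(g(y_t,p_I)-\varepsilon)_+\le\rho\sum_{i\in I}\bar w_i\psi_{i+1}.$$

Convexity in $p$ and Lemma 4 now give

$$\sum_{t\le T}\psi_t\le\sum_{t<t_0}\psi_t+\chi\sum_{I\text{ exceptional, closed}}b_j\max_{y\in Y}g(y,p_I)+\rho\chi\sum_{t\le T}\psi_t.$$

The first two terms on the right are finite and independent of $T$. Since $\rho\chi<1$, we have $\sum_t\psi_t<\infty$. As $\varepsilon$ was arbitrary, $g_t\to0$. By Lemma 1, $p_t$ is bounded, and (2) at $k=k_t$ gives $\ell_t\to0$. This is part 1.

For part 2, compactness and strict concavity give $a>0$ such that

$$W\big(\tfrac{k+\tilde k}2,z\big)\ge\tfrac12W(k,z)+\tfrac12W(\tilde k,z)+a$$

whenever $k,\tilde k\in K_0$ and $|k-\tilde k|\ge\varepsilon$. The midpoint of the actual and optimal choices cannot beat the optimum. So $|k_{t+1}-\pi(k_t,s_t)|\ge\varepsilon$ implies $\ell_t\ge2\beta a$, which happens finitely often.

For part 3, let $(y,p,p')$ be a limit point of the bounded sequence $(y_t,p_t,W_k(y_t))$. Continuity gives $g(y,p)=g(y,p')=0$. Hence $p=p'=W_k(y)$.

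For part 4, a level-$j$ forecast averages batch means of level $j$ or $j-1$. For large $j$ these batches are not exceptional, and they contain only dates $i\ge j-1$. By (3), the gap on the cube is at most $\rho\sup_{t\ge j}g_t+(1-\rho)\varepsilon$. Let $j\to\infty$ and then $\varepsilon\to0$. ∎

## Speed of learning

The agent may first reach a region very late in life. We therefore count her mistakes rather than bound the date of the last one.

**Theorem 3.** *Assume A1–A3 and exact SP-learning. Then $p_t$ and $\lambda_t^*$ are bounded by a deterministic constant. Moreover, for $0<\varepsilon\le1$ and $T\ge1$:*

1. *If $W$ is Lipschitz on $K\times Z$, then $E\,\#\{t:\ell_t>\varepsilon\}\le C\varepsilon^{-(D+2)}$.*
2. *Under A4,*

$$E\,\#\{t:|k_{t+1}-\pi(k_t,s_t)|+|p_t-W_k(y_t)|>\varepsilon\}\le C\varepsilon^{-(D+2)},$$

$$E\sum_{t<T}\ell_t\le CT^{D/(D+2)}.$$

*The constant $C$ depends only on $\beta,K_0,Z,\delta,\bar r,m$, the initial grid and forecasts, and the Lipschitz and concavity constants.*

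*Proof.* Only cubes meeting $Y$ are used. Call a batch of such a cube *coarse* if it is a dummy or the cube has diameter above $\delta(1-\theta)$. Call it *fine* otherwise. The number of coarse batches has a deterministic bound.

*Boundedness.* Let $G_t$ be the largest value of $g(y,p_I)$, over batches closed by the end of date $t$ and points $y\in Y$ in their cubes. Dummies are included. By convexity $g_t\le G_{t-1}$. Testing (2) at distance $\delta$ from $k_t$ gives $|\lambda_t^*|\le L+\beta g_t/\delta$.

Since $g(y,p)\le(L+|p|)\operatorname{diam}K$, any batch closing at date $t$ has gap at most $C(1+G_{t-1})$. A fine batch has gap at most $\rho G_{t-1}+C_0$ on its cube, by Lemma 2 and $X_I\le4L\operatorname{diam}K$.

Thus $G_t\le\max\{G_{t-1},C_0/(1-\rho)\}$, except at a bounded number of dates at which $G_t\le C(1+G_{t-1})$. So $G_t$, $p_t$ and $\lambda_t^*$ have deterministic bounds.

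*Counting.* For fine batches use (3) with $\Delta$ equal to the diameter of the cube. By Lemma 3, $\|\mathcal E_I\|_{L^q}\le C2^{-\gamma j}$, with $\gamma=1$ in part 1 and $\gamma=2$ in part 2. With $\psi_t=(g_t-\varepsilon)_+$, whenever $\alpha_t(I)>0$,

$$(g(y_t,p_I)-\varepsilon)_+\le\rho\sum_{i\in I}\bar w_i\psi_{i+1}+(\mathcal E_I-(1-\rho)\varepsilon)_+.$$

Coarse batches contribute a bounded total. Lemma 4 therefore gives

$$(1-\rho\chi)\sum_{t\le T}\psi_t\le C+\chi\sum_{I\text{ fine}}b_j(\mathcal E_I-(1-\rho)\varepsilon)_+.$$

By (4),

$$E\sum_t(g_t-\varepsilon)_+\le C\varepsilon^{1-(D+2)/\gamma},\qquad E\,\#\{t:g_t\ge2\varepsilon\}\le C\varepsilon^{-(D+2)/\gamma}.\tag{6}$$

Part 1 follows from $\ell_t\le\beta g_t$.

Under A4, strong concavity gives $\ell_t\ge\frac{\beta\mu}2|k_{t+1}-\pi(k_t,s_t)|^2$. Also, with $a=|p_t-W_k(y_t)|$,

$$g_t\ge\max_{0\le x\le\delta}\{ax-\Lambda x^2/2\}\ge\min\{a^2/(2\Lambda),\,\delta a/2\}.$$

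So each date counted in part 2 has $g_t\ge c\varepsilon^2$ for a constant $c>0$, and (6) gives the count. Finally, (6) gives $E\sum_{t<T}g_t\le T\varepsilon+C\varepsilon^{-D/2}$. Take $\varepsilon=T^{-2/(D+2)}$. ∎

To see that the count is sharp, consider returns of the form

$$r(k,k',s_t)=r_1(k,s_t)+\beta a_t\cdot k',$$

with $r_1$ smooth in $k$. Here $\lambda_t^*=\nabla_kr_1(k_t,s_t)$ whatever the agent believes. SP-learning uses only the observations $(k_t,z_t,a_t,\lambda_t^*)$.

**Theorem 4.** *For every $n\ge1$, $d\ge0$ and $\beta\in(0,1)$, there are $c>0$ and a family of such problems, satisfying A1–A4 with common sets and constants, with the following property. For every possibly randomized decision rule based on the history of these observations, and every sufficiently small $\varepsilon$, some problem in the family has*

$$E\,\#\{t:|k_{t+1}-\pi(k_t,s_t)|>\varepsilon\}\ge c\,\varepsilon^{-(D+2)}.$$

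*Proof.* We use Assouad's method.

*The family.* Let $K_0=[-1,2]^n$, $Z=[0,1]^d$, $\delta=1$ and $k_0=0$. Let $(a_t,z_t)$ be uniform on $[0,1]^D$ and $e_t$ uniform on $[-1,1]^n$, all independent. Put $s_t=(z_{t-1},z_t,a_t,e_t)$.

Fix a smooth $\Phi$, compactly supported in $(0,1)^D$, that equals the first coordinate on $[\frac14,\frac34]^D$. Divide $[0,1]^D$ into cells $Q$ of side $h$, with lower corners $y_Q$. For signs $\tau=(\tau_Q)$ set

$$\Psi_\tau(y)=c_0h^2\sum_Q\tau_Q\Phi((y-y_Q)/h).$$

Choose $0<c_0\le1/8$, independent of $h$, so that $\|\nabla^2\Psi_\tau\|\le1/2$. Let $\kappa(e)=\prod_i(1-e_i^2)_+$ and $\bar\kappa=E\kappa(e_t)$, and define

$$r_1(k,s_t)=-\tfrac12|k|^2+e_t\cdot k+\kappa(e_t)\Psi_\tau(k,z_{t-1}).$$

Then $W(k,z)=-\frac12|k|^2+\bar\kappa\Psi_\tau(k,z)+\text{const}$, and A1–A4 hold uniformly in $h$ and $\tau$.

Call $y_Q+h[\frac38,\frac58]^D$ the *core* of $Q$. If $(a_t,z_t)$ is in the core, the first-order condition gives

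$$\pi(k_t,s_t)=a_t+(\tau_Q\bar\kappa c_0h,0,\dots,0).$$

Take $h=1/\lfloor\bar\kappa c_0/(2\varepsilon)\rfloor$. The optimal choices for the two signs are then at least $4\varepsilon$ apart.

*Information.* The agent observes $\lambda^*_{t+1}+k_{t+1}=e_{t+1}+\kappa(e_{t+1})v$, where $v=\nabla_k\Psi_\tau(y_t)=O(h)$. For small $h$, the map $e\mapsto e+\kappa(e)v$ is a bi-Lipschitz bijection of $\mathbb R^n$. It fixes every point outside $(-1,1)^n$ and has Jacobian $1+O(h)$. Hence the observation has density $2^{-n}(1+O(h))$ on $[-1,1]^n$. Any two such laws have Kullback–Leibler divergence $O(h^2)$.

Let $P_\tau$ be the law of the observations at dates $t<T$, together with the agent's randomization. Let $\tau^Q$ be $\tau$ with the sign of $Q$ reversed. The chain rule gives

$$\mathrm{KL}(P_\tau,P_{\tau^Q})\le Ch^2E_\tau\#\{t<T:y_t\in\operatorname{int}Q\}.$$

The average over $Q$ and $\tau$ is at most $CTh^{D+2}$. Take $T=\lfloor c_1h^{-(D+2)}\rfloor$ with $c_1$ small. By Pinsker's inequality, the average of $\mathrm{TV}(P_\tau,P_{\tau^Q})$ is at most $1/2$.

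*Mistakes.* The draw $(a_t,z_t)$ is independent of everything else the agent has seen at date $t$. Given any value in the core of $Q$, her mistake probabilities under $\tau$ and $\tau^Q$ therefore sum to at least $1-\mathrm{TV}(P_\tau,P_{\tau^Q})$. The cores have total volume $4^{-D}$. So the expected number of mistakes, averaged over $\tau$, is at least $4^{-D}T/4$. Since $h$ is of order $\varepsilon$, the result follows. ∎

## Estimated transitions and the LQ set-up

Now let the agent maximize $E\sum\beta^tr_0(x_t,u_t)$ subject to

$$x_{t+1}=Ax_t+Bu_t+Ce_{t+1},\qquad u_t\in U.$$

We assume that:

- $r_0$ is concave and continuously differentiable, and $U$ is compact and convex with nonempty interior;
- the $e_t$ are i.i.d. and bounded, with mean zero and nonsingular covariance;
- $A$ has spectral radius below one, and $(A,[B\ C])$ is controllable.

The agent estimates $(A,B)$ by unprojected least squares, using arbitrary values until the estimates $(A_t,B_t)$ are defined. Her intended control $\bar u_t$ maximizes $r_0(x_t,u)+\beta p_t\cdot B_tu$ over $U$. The forecast $p_t$ comes from cubes containing $A_tx_t+B_t\bar u_t$, and

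$$\lambda_t^*=\nabla_xr_0(x_t,\bar u_t)+\beta A_t'p_t.$$

A fixed linear rule would make $x_t$ and $u_t$ collinear. Following the diminishing-excitation method of adaptive control (Chen and Guo, 1991), we let her tremble:

$$u_t=(1-\sigma_t)\bar u_t+\sigma_t\zeta_t,\qquad\sigma_t=1/\log(t+3),$$

where the $\zeta_t$ are independent uniform draws from $U$.

**Proposition 5.** *Under these assumptions, for arbitrary initial beliefs, almost surely $(A_t,B_t)\to(A,B)$ and the conclusions of Theorem 2 hold with $k_{t+1}=Ax_t+Bu_t$. The loss from the control $u_t$ actually used tends to zero.*

*Proof. Reduction.* Let $S$ be a closed ball about zero containing the shocks. Put $e_0=0$, $s_t=e_t$, $k_t=x_t-Ce_t$, $d=0$ and $\delta=1$. Choose a norm in which $A$ is a contraction. Let $K_0$ be a ball in that norm, large enough to contain $x_0$ and $A(K^++CS)+BU$. Then

$$r(k,k',e)=\max\{r_0(k+Ce,u):u\in U,\ A(k+Ce)+Bu=k'\}$$

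satisfies A1–A3, with $\max\emptyset=-\infty$. States and controls are bounded whatever the agent believes.

*Consistency.* Let $\sum_{i=0}^nq_iX^i$ be the characteristic polynomial of $A$, and put $\Gamma_l=\sum_{i>l}q_iA^{i-1-l}$. For a unit vector $(a,b)$, the Cayley–Hamilton theorem gives

$$\sum_{i=0}^nq_i(a'x_{t+i}+b'u_{t+i})=\sum_{l=0}^{n-1}\big[(a'\Gamma_lB+q_lb')u_{t+l}+a'\Gamma_lCe_{t+l+1}\big]+b'u_{t+n}.\tag{7}$$

List the $N=2n+1$ coefficient vectors on the right in time order as $\gamma_1,\dots,\gamma_N$. If all vanished, then $b=0$ and $a'A^i[B\ C]=0$ for $i<n$, contradicting controllability. By compactness, $\max_l|\gamma_l|\ge c_0>0$ uniformly in $(a,b)$.

Put $\sigma=\sigma_{t+n}$. Each random vector on the right of (7) is bounded by a constant $M$. Given all that precedes it, its covariance is at least $c^2\sigma^2I$ for some $c>0$.

Let $\kappa=\min\{1,c/(2NM)\}$, and choose $l$ to maximize $|\gamma_l|(\kappa\sigma)^{-l}$. Then $|\gamma_l|\ge c_0(\kappa\sigma)^N$. The terms after the $l$th sum to at most $c\sigma|\gamma_l|/2$ in absolute value. The sum of the first $l$ terms has conditional $L^2$ norm at least $c\sigma|\gamma_l|$. Writing $\varphi_t=(x_t',u_t')'$ and applying Cauchy–Schwarz to the left of (7), we obtain

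$$E\Big[\sum_{i=0}^n\varphi_{t+i}\varphi_{t+i}'\,\Big|\,\mathcal F_{t-1}\Big]\ge c'\sigma^{2N+2}I.$$

A martingale with bounded increments is $o(T^{2/3})$ almost surely. Summing over disjoint windows therefore shows that the smallest eigenvalue of $\sum_{t<T}\varphi_t\varphi_t'$ is eventually at least $c''T/(\log T)^{2N+2}$. Also $\sum_{t<T}\varphi_te_{t+1}'=o(T^{2/3})$. Thus least squares is consistent.

*Decisions.* Concavity and the optimality of $\bar u_t$ give, for all $x$ and all $u\in U$,

$$r_0(x,u)+\beta p_t\cdot(A_tx+B_tu)\le r_0(x_t,\bar u_t)+\beta p_t\cdot(A_tx_t+B_t\bar u_t)+\lambda_t^*\cdot(x-x_t).$$

Take $x=k+Ce_t$ with $k\in K$, and replace $(A_t,B_t,\bar u_t)$ by $(A,B,u_t)$. This yields (1), and the required bound on the location of the cubes, with

$$\eta_t=\text{const}\cdot(\|A_t-A\|+\|B_t-B\|+\sigma_t)\to0.$$

So Theorem 2 applies. In fact (1) holds with $r_0(x_t,u_t)$ in place of $r(k_t,k_{t+1},e_t)$ on its right side. Taking $(k,k')=(k_t,k_{t+1})$ shows that these two returns differ by $o(1)$, which proves the last claim. ∎

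Now take a concave quadratic $r_0$, with control cost matrix $Q>0$, and allow $A$ to be unstable. Keep the assumptions on shocks and controllability. Suppose the unconstrained problem has value $-x'Px+\text{const}$ and optimal rule $u=Fx$, with $A+BF$ stable. Put $\bar H=-2P$.

Given a reference rule $F_0$, write $u=F_0x+v$. Let the agent follow the procedure above with control $v$, restricted to $|v|\le\bar v$.

**Corollary 6.** *For every $F_0$ in some neighborhood of $F$, every $\bar v\ge1+|x_0|$, and arbitrary initial beliefs, almost surely*

$$u_t-Fx_t\to0,\qquad\lambda_t^*-\bar Hx_t\to0,$$

*and the implied estimates of $(A,B)$ are consistent.*

*Proof.* For $F_0$ near $F$, the matrices $A+BF_0$ are uniform contractions in one norm. Feedback preserves controllability, so Proposition 5 applies.

We may choose $K_0$ so that $|x|\le c_2\bar v$ on $K^++CS$, with $c_2$ independent of $F_0$ and $\bar v$. If $\|F-F_0\|\le1/c_2$, the rule $Fx$ is feasible at all these states. The LQ value function then solves the restricted Bellman equation, and so equals $V$.

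The loss from $u_t$ is therefore $(u_t-Fx_t)'(Q+\beta B'PB)(u_t-Fx_t)$, and it tends to zero. Finally, (2) gives

$$(\bar Hx_t-\lambda_t^*)\cdot h-h'Ph\le o(1)$$

uniformly in $|h|\le1$. This forces $\lambda_t^*-\bar Hx_t\to0$. ∎

The reference rule is prior information of the kind a projection facility supplies. Here it serves only to make the state space compact without excluding the optimum. Beliefs remain unrestricted.

## Example: SP learning in a Crusoe economy

In the Crusoe economy of Evans and McGough, the state consists of new and old trees, the control is consumption, and

$$A=\begin{pmatrix}A_1&A_2\\1&0\end{pmatrix},\qquad B=\begin{pmatrix}-1\\0\end{pmatrix}.$$

This pair is controllable. Suppose $A$ is stable, consumption lies in $[0,\bar c]$, and the shocks are as in Proposition 5. Then Crusoe's loss tends to zero for any smooth concave utility and any initial beliefs. He need not know the growth coefficients, and the bounds on consumption may bind infinitely often.

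## Example: SP learning in a Ramsey model

Let productivity follow $z_{t+1}=e_{t+1}z_t^{\varrho}$, with $0\le\varrho<1$ and i.i.d. shocks in a compact subset of $(0,\infty)$. Then $z_t$ stays in a compact interval $Z$. With depreciation rate $\delta_k$, put

$$x(k,z)=zf(k)+(1-\delta_k)k,\qquad r(k,k',z)=u(x(k,z)-k').$$

Here $u$ and $f$ are increasing, strictly concave and continuously differentiable, and $u'(0+)=\infty$. Set $u(0)=u(0+)$, and treat negative consumption as infeasible. Restrict capital to $K_0=[\underline k,\bar k]$, where $\underline k>0$ and $x(\underline k,z)>\underline k$ on $Z$. Then A1–A2 hold for small $\delta$.

For continuous $W$ that is concave in $k$, the function

$$\max_{k'\in K_0}\{u(x-k')+\beta W(k',z)\}$$

is finite, concave and strictly increasing in $x>\underline k$. It is continuous in $z$, uniformly in $x$. Hence the Bellman operator preserves continuity, which gives A3. Since $x(\cdot,z)$ is strictly concave, so are $V$ and $W$.

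The agent's equations are

$$\lambda_t^*=(1+z_tf'(k_t)-\delta_k)u'(c_t),\qquad u'(c_t)=\beta p_t,$$

the second holding at interior choices. These are the equations that Evans and McGough simulate. By Theorem 2, the difference between actual and optimal consumption at the current state tends to zero almost surely.

Their illustration has log utility, $f(k)=k^\alpha$ and $\delta_k=1$. If $\underline k$ and $\delta$ are small and $\bar k$ is large, the unconstrained rule $k'=\alpha\beta zk^\alpha$ maps $K^+\times Z$ into $K_0$. Thus $W_k=\alpha/((1-\alpha\beta)k)$, and A4 holds. Almost surely,

$$k_{t+1}-\alpha\beta z_tk_t^\alpha\to0,\qquad p_t-\frac{\alpha}{(1-\alpha\beta)k_{t+1}}\to0.$$

The agent learns the nonlinear shadow price exactly along her path. The expected number of errors larger than $\varepsilon$ is $O(\varepsilon^{-4})$.

## Conclusions

- Under A1–A3, SP-learning with local averages is asymptotically optimal from any initial beliefs. Concavity and discounting replace both the LQ structure and the projection facility.

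- Under A4 and a known technology, its lifetime number of mistakes has the best worst-case order attainable from shadow-price observations.

- We have not proved global convergence for the original linear least-squares rule. Other questions left open are:
  - unbounded state spaces;
  - rates when the transition is estimated;
  - market equilibria that do not solve a concave planning problem.
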